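\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PR}{\mathbb P}
\newcommand{\EX}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title[The ground state of random multiprocessor scheduling]
{The ground state of random multiprocessor scheduling with
$o(n/\log n)$ processors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In multi-way number partitioning, or multiprocessor scheduling, $n$ jobs are
distributed over $q$ processors so that the loads are as equal as possible.
Treating the partitions as independent, as in the random energy model (REM),
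gives a prediction for the smallest difference between the largest and the
smallest load. For i.i.d.\ job lengths with a density of bounded variation on
$[0,1]$, we determine this optimum up to a factor $1+o(1)$ whenever
$q\to\infty$ and $q=o(n/\log n)$. Within this range the REM prediction is
correct if and only if $q=o(n/\log^2n)$; otherwise it is off by an explicit
function of $n/(q\log^2n)$. For integer lengths of superpolynomial size we find
the sharp threshold for perfect schedules in the same range, and also for
fixed $q$, where it was predicted by Bauke, Mertens and Engel. For fixed $q$ we
also prove the local REM conjecture for unrestricted multi-way partitioning at
all constant energies, including the statement about overlaps.
\end{abstract}

\maketitle

\section{Introduction}

Number partitioning is a hard optimization problem whose random instances are
described exactly by the simplest of spin glasses, Derrida's random energy
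model \cite{Der}. In this paper we ask how far this description extends when
the numbers are divided into many parts instead of two.

An instance of the multiprocessor scheduling problem \cite{GJ} consists of $n$
job lengths $X_1,\dots,X_n$, with sum $S$, and a number $q$ of processors. A
\emph{schedule} is a map $\sigma:[n]\to[q]$, and a \emph{partition} is a
schedule up to relabeling of the processors. The \emph{load} of processor $a$ is
\[
L_a(\sigma)=\sum_{i:\,\sigma(i)=a}X_i .
\]
We call $\max_aL_a-\min_aL_a$ the \emph{spread} of $\sigma$, and write $\Delta$
for the smallest spread of any schedule. There is no restriction on the number
of jobs per processor. For integer lengths, a schedule of spread at most one is
called \emph{perfect}.

For $q=2$ the random problem is well understood. Karmarkar, Karp, Lueker and
Odlyzko \cite{KKLO} found the order of $\Delta$. Mertens \cite{Mer98,Mer00}
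predicted the threshold for perfect partitions and the law of the optimum, the
latter by treating the costs of different partitions as independent. Borgs,
Chayes and Pittel \cite{BCP} proved both predictions. Bauke, Franz and Mertens
\cite{BFM} then formulated the \emph{local REM conjecture}: near every fixed
energy the levels form a Poisson process, and the corresponding configurations
are uncorrelated. For $q=2$ this was proved by Borgs, Chayes, Mertens and Nair
\cite{BCMN1}, who also found the energy scale at which it fails \cite{BCMN2}.

Much less has been proved for $q\ge3$. Bauke, Mertens and Engel \cite{BME}
predicted, from a first moment calculation, that integers of size $M$ have
perfect schedules when $n/\log M>(q-1)/\log q$. For fixed $q$, Pittel
\cite{Pit} showed that there are none when $n/\log M<2/\log q$, and that they
exist with positive probability when $n/\log M$ exceeds a constant of order
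$q^3$. Bovier and Kurkova \cite{BK} proved Poisson convergence near the ground
state for fixed $q$ when all parts are required to have the same cardinality.
The local REM conjecture for the unrestricted problem, also from \cite{BFM}, is
listed as open in \cite[Section 4.1]{BCMN1}.

We settle these questions for fixed $q$, but our main result concerns a growing
number of processors. Then $q-1$ constraints of very high precision are imposed
on the same $n$ random numbers. We show that the REM gives the optimum up to a
factor $1+o(1)$ as long as each processor receives many more than $\log^2n$
jobs, and that it stops doing so at that point. The reason is that the first
moment begins to rely on parts with too few jobs, and in a typical instance no
set of so few jobs has the right sum. We compute the resulting correction, and
prove that it is exact as long as each processor receives many more than
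$\log n$ jobs.

\section{Statement of Results}

Let $\rho$ be a probability density of bounded variation supported in $[0,1]$,
with mean $\mu$, variance $v$ and second moment $\tau^2=\mu^2+v$. Let
$Y_1,\dots,Y_n$ be independent with density $\rho$. In the \emph{real model}
$X_i=Y_i$, and in the \emph{integer model} $X_i=\lceil MY_i\rceil$ for an
integer $M=M(n)$. For uniform $\rho$, the latter is the uniform distribution on
$\{1,\dots,M\}$. We write w.h.p.\ for ``with probability tending to one as
$n\to\infty$.''

Let $k=n/q$, which need not be an integer, and put
\begin{equation}\label{M0}
M_0=\frac1{\sqrt{2\pi\tau^2k}}\Bigl(\frac{q^{n+1/2}}{q!}\Bigr)^{1/(q-1)} .
\end{equation}
In the Gaussian approximation to the loads, the expected number of partitions
with a small spread at most $w$ is $(M_0w)^{q-1}$. Up to the symmetry factor
$q!$, this is the calculation of \cite{BME}. The REM prediction is therefore
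$\Delta\approx1/M_0$. With $\Phi$ the standard normal distribution function,
define
\begin{equation}\label{Fdef}
F(x)=\inf_{\theta\ge0}e^{\theta^2/2}\Phi(x-\theta),\qquad
F_n=F\Bigl(\frac{\tau\sqrt k}{\sqrt v\,\log n}\Bigr),\qquad M_*=M_0F_n .
\end{equation}

\begin{theorem}\label{thm:real}
Consider the real model with $q\to\infty$ and $q=o(n/\log n)$. Then
\[
M_*\Delta\to1\quad\text{in probability.}
\]
For every fixed $\lambda>1$, the number of partitions with spread at most
$\lambda/M_*$ is w.h.p.\ $(\lambda+o(1))^q$.
\end{theorem}

\begin{remark}
The function $F$ is increasing and less than one, with $F(x)\to1$ as
$x\to\infty$ and $F(x)\sim ex/\sqrt{2\pi}$ as $x\to0$. The theorem thus covers
three regimes.
\begin{enumerate}
\item If $1\ll q\ll n/\log^2n$, the REM prediction $M_0\Delta\to1$ holds.
\item If $q\sim cn/\log^2n$, then $M_0\Delta\to1/F(\tau/\sqrt{cv})>1$.
\item If $n/\log^2n\ll q\ll n/\log n$, then $M_0\Delta\to\infty$, and
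\[
\Delta=(1+o(1))\,2\pi e^{-2}\sqrt v\;q^{1-n/q}\log n\quad\text{w.h.p.}
\]
\end{enumerate}
\end{remark}

In the integer model the threshold also depends on the residue of $S$ modulo $q$.

\begin{theorem}\label{thm:int}
Consider the integer model with $\log M/\log n\to\infty$, conditioned on
$S\equiv r\pmod q$, where $0\le r=r(n)<q$. Let
$M_c=M_*\binom qr^{1/(q-1)}$.
\begin{enumerate}
\item[(a)] Let $q\to\infty$ and $q=o(n/\log n)$, and fix $\eta>0$. If
$M\le(1-\eta)M_c$, then w.h.p.\ there is a perfect schedule. If
$M\ge(1+\eta)M_c$, then w.h.p.\ there is none.
\item[(b)] If $q\ge2$ is fixed, a perfect schedule exists with probability
\[
1-\exp\bigl(-(M_c/M)^{q-1}\bigr)+o(1).
\]
\end{enumerate}
\end{theorem}

To state the local REM property, define the energy and the rescaled overlap by
\[
E(\sigma)^2=\frac1{\tau^2k}\sum_{a=1}^q\Bigl(L_a(\sigma)-\frac Sq\Bigr)^2,
\qquad
Q(\sigma,\sigma')=\frac{q\,|\{i:\sigma(i)=\sigma'(i)\}|-n}{\sqrt{n(q-1)}} .
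\]
Up to normalization, $E\ge0$ is the length of the Potts vector of \cite{BME}.
Let $H$ be the distribution function of the length of a standard Gaussian
vector in $\mathbb R^{q-1}$.

\begin{theorem}\label{thm:rem}
Consider the real model, and fix $q\ge2$, $\alpha\ge0$ and $l\ge1$. Let
$E_1\le\dots\le E_l$ be the first $l$ energies of partitions above $\alpha$.
Then
\[
\frac{q^n}{q!}\bigl(H(E_i)-H(\alpha)\bigr)_{i\le l}
\Longrightarrow(w_1,\,w_1+w_2,\,\dots,\,w_1+\dots+w_l),
\]
where the $w_i$ are independent exponential variables of mean one. If the
corresponding partitions are labeled independently and uniformly at random,
their rescaled overlaps converge to independent standard normals. Finally, if
$\Delta_1\le\Delta_2\le\cdots$ are the spreads of the partitions, then
$((M_0\Delta_i)^{q-1})_{i\le l}$ has the same limit as the vector displayed
above.
\end{theorem}

\section{Proof of Theorems~\ref{thm:real} and \ref{thm:int}(a)}

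\subsection{Outline of the Proof}

Throughout this section $q\to\infty$ and $k/\log n\to\infty$. We work in the
integer model, with $\log M/\log n\to\infty$ and conditioned on $S\equiv r$.
Let $\cK$ be a nonempty, permutation invariant set of vectors $z\in\Z^q$ with
$\sum_az_a=r$ and $\|z\|_\infty\le n^4$. We call $\sigma$ a \emph{solution} if
$(L_a(\sigma)-\lfloor S/q\rfloor)_{a\le q}\in\cK$. Both theorems follow from
the next one.

\begin{theorem}\label{thm:main}
Let $\cN$ be the number of partitions which are solutions, let
$M_c=M_*|\cK|^{1/(q-1)}$, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $M\ge M_c/n$, then w.h.p.\ $\cN\le((1+\eta)M_c/M)^{q-1}$.
\item[(ii)] If $M\le(1-\eta)M_c$, then w.h.p.\ $\cN\ge((1-\eta)M_c/M)^{q-1}$.
\end{enumerate}
\end{theorem}

For Theorem~\ref{thm:int}(a), let $\cK$ consist of the zero-one vectors with
$r$ ones. For Theorem~\ref{thm:real}, take $M=\lceil n^3M_*\rceil$. Rounding
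$MY_i$ changes every spread by at most $n$. The vectors with sum $r$ and spread
at most $W$ form a polytope of volume $W^{q-1}$ in the coordinates
$z_1,\dots,z_{q-1}$, which contains $(W+O(q))^{q-1}$ lattice points. We apply
Theorem~\ref{thm:main} to these sets, with $W=\lambda n^3\pm2n$, for every
residue $r$ and every fixed $\lambda\neq1$.

Part (i) is a truncated first moment bound. For (ii), the ordinary second moment
method is not suitable. Formula \eqref{M0} suggests that $\cN$ varies like
$(\sum X_i^2)^{-q/2}$, which is not concentrated once $q\gg\sqrt n$. We
therefore reveal the leading digits of all jobs and use only the randomness of
the remaining ones. The importance of these digits is the heuristic of Bauke and
Mertens \cite{BM}, discussed in \cite[Section 4.2]{BCMN1}.

We use two precisions. A few jobs, the \emph{probes}, keep many more hidden
digits than the others, the \emph{correctors}. We first place the probes. Then,
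for \emph{every} point $g$ of a fine grid, we place the correctors at random so
that the revealed load vector equals $g$. Since the placement of the probes does
not depend on $g$, summing over the grid amounts to integrating the distribution
of their hidden loads. For two schedules with a connected pattern of probes the
result is again one, whatever the correlations between their hidden loads. So no
local limit theorem in high dimension is needed.

It remains to place the correctors with a loss of only $o(1)$ in entropy per
processor, and without making any prescribed family of parts too likely. We do
this by repeated bisection. Weighted second moments are familiar from
\cite{AP}, and the requirement on prescribed parts is a version of the condition
used in \cite{FKNP}.

Constants $C,c>0$ may depend on $\rho$ and $\eta$. We record two facts. First,
\begin{equation}\label{Mc}
M_c\ge q^kn^{-2},\qquad \log M_c=k\log q+o(k).
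\end{equation}
Second, let $\phi$ be the characteristic function of $Y_1$ rounded to a lattice
$\epsilon\Z$, with $\epsilon$ small. Then
\begin{equation}\label{cf}
|\phi(t)|\le\min\{1-c\min(1,t^2),\,C/|t|\}\qquad(|t|\le\pi/\epsilon).
\end{equation}
The second bound follows from bounded variation and summation by parts. The
first then follows by comparison with the characteristic function of $Y_1$ on a
compact interval. Bounded variation also shows that $X_1$ is within $O(q/M)$ of
uniform modulo $q$. Thus conditioning on $S\equiv r$ multiplies probabilities by
at most $2q$, and changes the law of $X_1,\dots,X_{n-1}$ by $o(1)$.

\subsection{First Moment}

The number of jobs on a processor will vary on the scale
\[
b=\min\{\sqrt k,\;k/\log q\}.
\]
Passing to a subsequence, we may assume that
\[
\frac k{b\log q}\to A_*\in[1,\infty],\qquad
\frac{\tau^2b^2}{vk}\to\beta\in[0,\infty).
\]
If $A_*<\infty$, then $k=O(\log^2n)$ and $\log q\sim\log n$. If $A_*=\infty$,
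then $\beta>0$ and $F_n\to1$. Let
\[
I(A,K)=\min_\theta\int_{-A}^Ke^{-\beta t^2/2-\theta t}\,dt .
\]
The minimizer is the value of $\theta$ for which the normalized integrand has
mean zero. It depends continuously on the parameters, and
$I(A,K)\to I(A_*,\infty)$ as $A\uparrow A_*$ and $K\uparrow\infty$. The
minimizer $\theta_*$ for $I(A_*,\infty)$ is positive if $A_*<\infty$, and zero
otherwise. Since
$e^{\theta^2/2}\Phi(x-\theta)=(2\pi)^{-1/2}\int_{-x}^\infty e^{-u^2/2-\theta u}du$,
a change of variables gives
\begin{equation}\label{FI}
F_n=(1+o(1))\frac{\tau b}{\sqrt{2\pi vk}}\,I(A_*,\infty).
\end{equation}
We write $p_k(j)=e^{-k}k^j/j!$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Chebyshev's inequality, w.h.p.\ $|S/q-k\mu M|\le q^{-1/4}\sqrt kM$. We
restrict to this event.

Suppose that $A_*<\infty$. Since $\binom nj\le q^je^k$, the expected number of
sets of $j\ge1$ jobs whose sum is within $n^4+1$ of $S/q$ is at most
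\[
\binom nj\frac{Cqn^4}M\le n^8q^{j-k}e^k .
\]
Hence w.h.p.\ every part of every solution has at least
$k-k/\log q-10=k-(A_*+o(1))b$ jobs. When $A_*<\infty$, we restrict all sums
over $j$ below to this range.

Let $f_j$ be the largest probability that $X_1+\dots+X_j$ equals a given integer
within $2q^{-1/4}\sqrt kM$ of $k\mu M$. Always $f_j\le C/M$. By \eqref{cf} and
the local limit theorem,
\[
f_j=\frac1{M\sqrt{2\pi vj}}\Bigl(e^{-\mu^2(j-k)^2/(2vj)}+o(1)\Bigr)
\qquad\text{uniformly for }j\ge k/2 .
\]
Put $u_j=p_k(j)f_je^{-\theta_*(j-k)/b}$. Then $\max_ju_j\le C/(kM)$, and by
dominated convergence and \eqref{FI},
\[
\sum_ju_j=(1+o(1))\frac{b\,I(A_*,\infty)}{2\pi k\sqrt v\,M}
=\frac{(1+o(1))F_n}{M\sqrt{2\pi\tau^2k}} .
\]
There are $q^n\prod_ap_k(j_a)/p_n(n)$ schedules with part sizes
$j_1,\dots,j_q$, and at most $|\cK|M\sqrt k$ possible load vectors. Since
$\sum_a(j_a-k)=0$, we may insert the factors $e^{-\theta_*(j_a-k)/b}$, and $j_q$
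is determined by the other sizes. The expectation of the restricted count is
therefore at most
\[
2q\,\frac{q^n}{q!}\,C\sqrt n\,|\cK|M\sqrt k\,
\Bigl(\sum_ju_j\Bigr)^{q-1}\max_ju_j
=\Bigl((1+o(1))\frac{M_c}M\Bigr)^{q-1}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{The Sizes of the Parts}

We turn to part (ii). Choose $\ell=\ell(n)$ such that
\begin{equation}\label{ell}
\ell\log q/\log n\to\infty,\qquad \ell=o(\sqrt k),\qquad \ell=o(k/\log n).
\end{equation}
If $q\ge\sqrt n$ any sufficiently slowly growing $\ell$ will do, and otherwise
we can take $\ell=\log^2n$.

With probability $e^{-o(q)}$, $q$ independent Poisson variables of mean $\ell$
all lie in $[\ell/2,2\ell]$. Conditioning on their sum, we find an integer $N$
such that at least $q^Ne^{-o(q)}$ maps $[N]\to[q]$ have all their fiber sizes
$\ell_a$ in $[\ell/2,2\ell]$. The first $N$ jobs are the probes, and the other
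$n'=n-N$ jobs are the correctors. Put $k'=n'/q=k-O(\ell)$.

Let $k_1,\dots,k_q$ be integers with sum $n'$, and put $d_a=k_a-k'$. Given
constants $K$, $\delta$ and $\delta_1$, we call $(k_a)$ \emph{admissible} if
$|d_a|\le Kb$ for all $a$, and
\begin{equation}\label{lorenz}
-\sum_{a\in\cS}d_a\le(1-\delta)\frac k{\log q}\,(q-s)\log\frac q{q-s}
\qquad\text{whenever }|\cS|=s\le(1-\delta_1)q .
\end{equation}
This condition will prevent two solutions from sharing their smallest parts. A
\emph{type} is a sequence $(k_a,\ell_a)_{a\le q}$ with $(k_a)$ admissible,
$\ell_a\in[\ell/2,2\ell]$ and $\sum\ell_a=N$. Its \emph{weight} is
\begin{equation}\label{weight}
\frac{N!}{\prod\ell_a!}\,\frac{n'!}{\prod k_a!}\,
\exp\Bigl(-\frac{\mu^2}{2vk}\sum_ad_a^2\Bigr).
\end{equation}

\begin{lemma}\label{lem:types}
There are $K\ge1$ and $\delta>0$ such that, for every fixed $\delta_1>0$ and all
large $n$, the total weight $\cW$ of all types satisfies
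\[
\cW\ge e^{-\eta q/5}\,q^n\,(F_n\sqrt v/\tau)^{q-1}.
\]
\end{lemma}

\begin{proof}
If $A_*<\infty$, let $A=(1-2\delta)A_*$, and otherwise let $A=K$. Choose
$\delta\le1/4$ small and $K\ge A$ large so that
$I(A,K)\ge e^{-\eta/6}I(A_*,\infty)$, and let $\theta$ be the minimizer for
$I(A,K)$. For integers $j=k'+d$ with $-Ab\le d\le Kb$, put
\[
u_j=p_{k'}(j)\exp\Bigl(-\frac{\mu^2d^2}{2vk}-\frac{\theta d}b\Bigr),\qquad
U=\sum_ju_j=(1+o(1))\frac{b\,I(A,K)}{\sqrt{2\pi k}} .
\]
Let $k_1,\dots,k_q$ be independent with law $u_j/U$. Then
\begin{equation}\label{Wlower}
\cW\ge q^ne^{-o(q)}\sqrt{n'}\,U^q\,
\PR\bigl(\textstyle\sum k_a=n',\ (k_a)\text{ admissible}\bigr).
\end{equation}
The law of $d_a/b$ converges to a law $\chi$ with mean zero and a positive
log-concave density on $[-A,K]$.

With probability at least $e^{-o(q)}/b$, we have $\sum d_a=0$ and the empirical
law of the $d_a/b$ is within $o(1)$ of $\chi$. To see this, let $m/q\to0$
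sufficiently slowly. W.h.p.\ the first $q-m$ variables have the required
empirical law and a sum which is $o(bm)$. Each of the next $m-1$ variables keeps
the partial sum within $b/10$ of the straight line to zero with probability at
least $c$. The last one takes the required value with probability at least $c/b$.

Such sequences satisfy \eqref{lorenz}. Note first that
$(q-s)\log(q/(q-s))\ge s(1-s/q)$. This gives \eqref{lorenz} from $d_a\ge-Ab$ if
$A_*=\infty$ or $s\le\delta q$. For the remaining $s$ it suffices to show that
the quantile function $R$ of $\chi$ obeys
\begin{equation}\label{ifr}
-\int_0^pR(u)\,du\le A(1-p)\log\frac1{1-p}\qquad(0<p<1).
\end{equation}
This is a classical comparison with the exponential law \cite{BP}. By
log-concavity, $R(u)+A$ is a concave function of $-\log(1-u)$, and it vanishes
at $u=0$. So $R(u)+A+A\log(1-u)$ changes sign at most once, from positive to
negative. Its integral over $[0,1]$ is zero, so its integral over $[0,p]$ is
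nonnegative. This is \eqref{ifr}.

Since $\sqrt{n'}\,U/b\ge c$, the lemma follows from \eqref{Wlower} and \eqref{FI}.
\end{proof}

We fix these $K$ and $\delta$, and then take $\delta_1=e^{-8K-8}$.

\subsection{Revealed and Hidden Digits}

Let
\[
\gamma=\lfloor Mn^{-10}\rfloor,\qquad h=qn^5\gamma,\qquad\epsilon=\gamma/M .
\]
Write $X_i=x_i+\xi_i$. For a probe, $x_i$ is a multiple of $h$ and
$0\le\xi_i<h$. For a corrector, $x_i$ is a multiple of $\gamma$ and
$0\le\xi_i<\gamma$. Since $\rho$ has bounded variation, making the $\xi_i$
uniform and independent of $x$ changes the unconditioned law by
$O(nh/M)=O(n^{-3})$ in total variation. This remains negligible after
conditioning, so we make this change. The residue of $S$ is then uniform, and
independent of $x$ and of the hidden digits of the correctors.

Put $y_i=x_i/M$. We call a set of correctors \emph{$\zeta$-regular} if the
averages over it of $y_i$, of $y_i^2$, and of $e^{\mathrm ity_i}$ for every real
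$t$, are within $\zeta$ of their expectations. Up to an error $1/n$, it is
enough to check $O(n^{11})$ values of $t$. By Hoeffding's inequality, w.h.p.\
the set of all correctors is $o(1)$-regular, and the averages of $y_i$ over the
probes and over all jobs are both $\mu+O(\sqrt{\log n/N})$. We fix such an $x$
for the rest of the section. From now on $\PR$ refers to $\xi$, conditioned on
$S\equiv r$, except in the next lemma.

\begin{lemma}\label{lem:llt}
There is $\zeta_0>0$ with the following property. Take a set of $m\ge k/2$
correctors, with average value $\bar y$. Let $T$ be the sum of the $y_i$ over a
uniformly random subset of size $j\in[m/4,3m/4]$. If the set is
$\zeta_0$-regular, then $\max_t\PR(T=t)\le C\epsilon/\sqrt m$. If it is
$o(1)$-regular, then uniformly in $t\in\epsilon\Z$,
\[
\PR(T=t)=\frac\epsilon{\sqrt{2\pi V}}\Bigl(e^{-(t-j\bar y)^2/(2V)}+o(1)\Bigr),
\qquad V=\frac{vj(m-j)}m .
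\]
\end{lemma}

\begin{proof}
Let $p=j/m$, and let $\psi(t)$ be the average of $e^{\mathrm ity_i}$ over the
set. Conditioning independent Bernoulli variables on their sum, as in \cite{ER},
gives
\begin{align*}
|\EX e^{\mathrm itT}|
&\le C\sqrt m\int_{-\pi}^\pi\prod_i\bigl|1-p+pe^{\mathrm i(u+ty_i)}\bigr|\,du\\
&\le C\sqrt m\int_{-\pi}^\pi
e^{-cm(1-\operatorname{Re}e^{\mathrm iu}\psi(t))}\,du
\le Ce^{-c'm(1-|\psi(t)|)} .
\end{align*}
For small $\zeta_0$ we have $1-|\psi(t)|\ge c\min(1,t^2)$ on
$|t|\le\pi/\epsilon$. For $|t|\le1$ this holds because the empirical variance is
at least $v/2$, and for $|t|\ge1$ it follows from \eqref{cf}. Since
$m\gg\log n$, the range $|t|\ge1$ is negligible in the Fourier inversion
formula, and the first claim follows. For a bounded population whose variance
tends to $v>0$, the variable $(T-j\bar y)/\sqrt V$ is asymptotically standard
normal \cite{ER}. Dominated convergence gives the second claim.
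\end{proof}

\subsection{A Family of Measures on Schedules}

Split $[q]$ into two intervals whose lengths differ by at most one, and repeat
until only singletons remain. The intervals are the nodes of a binary tree with
$q-1$ internal nodes. For a node $J$, write $k_J=\sum_{a\in J}k_a$,
$\ell_J=\sum_{a\in J}\ell_a$ and $D_J=k_J+\ell_J-k|J|$. Let $y_*$ be the average
of all the $y_i$.

A random \emph{plan} $\omega$ is generated in three steps.
\begin{enumerate}
\item Choose a type with probability proportional to its weight.
\item Reorder its entries, by a rule depending only on their multiset, so that
the partial sums of $k_a+\ell_a-k$ are at most $2Kb$ in absolute value. This is
possible because the terms obey this bound and add up to zero. Now
$|D_J|\le4K\sqrt k$ for every node.
\item Assign the probes uniformly at random, $\ell_a$ of them to processor $a$.
Condition on the event that, for every node $J$, the values $y_i$ of the probes
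in $J$ add up to within $C\sqrt{\ell_J\log n}$ of $\ell_Jy_*$.
\end{enumerate}
Hoeffding's inequality also holds for sampling without replacement \cite{Hoe}.
So for large $C$ the last event has probability $1-o(1)$, uniformly in the type.

For $u\in\mathbb R^q$, let $u^\circ$ be the vector obtained by subtracting the
average coordinate. Our grid is
\[
\cG=\Bigl\{g\in\gamma\Z^q:\ \sum_ag_a=\sum_ix_i,\ \|g^\circ\|_\infty\le3nh\Bigr\},
\qquad\text{and we put}\quad\Lambda=\frac{|\cK|}{\gamma^{q-1}} .
\]

\begin{lemma}\label{lem:measure}
For every plan $\omega$ and every $g\in\cG$ there is a probability measure
$P_{\omega,g}$ on the schedules which place the probes as in $\omega$, put $k_a$
correctors on processor $a$, and have load vector $g$ with respect to $x$. These
measures have the following properties.
\begin{enumerate}
\item[(a)] The measure $\nu=\EX_\omega\sum_{g\in\cG}P_{\omega,g}$ gives total
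mass at most
\[
e^{\eta q/4}(M/M_c)^{q-1}\Lambda
\]
to the labelings of any one partition.
\item[(b)] Under $P_{\omega,g}$, the probability that $s$ given processors
receive prescribed sets of correctors is at most $n^{Cs}$ times its value under
the uniform assignment with sizes $(k_a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We distribute the correctors down the tree. The plan and $g$ determine the sum
$T_J$ which the values $y_i$ of the correctors in $J$ must have. This sum lies
in $\epsilon\Z$, and by step (3) and \eqref{ell},
\begin{equation}\label{TJ}
T_J=k_Jy_*-y_*D_J+o\bigl(\sqrt{k|J|}\bigr).
\end{equation}
At a node $J$ with children $J_1,J_2$, call a split of its correctors
\emph{allowed} if the two sets have the required sizes and sums, and if in each
of them all the averages in the definition of regularity are within
$C\sqrt{\log n/k_J}$ of their values in $J$. We choose an allowed split
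uniformly at random.

Along any branch these errors add up to $O(\sqrt{\log n/k})=o(1)$. So every set
that we meet is $o(1)$-regular. By Hoeffding's inequality, for large $C$ the
condition on averages excludes at most a fraction $n^{-20}$ of all splits with
the required sizes. By Lemma~\ref{lem:llt}, the fraction of allowed splits is
therefore
\[
P_J=\frac\epsilon{\sqrt{2\pi V_J}}\bigl(e^{-z_J^2/2}+o(1)\bigr),\qquad
V_J=(1+o(1))\,vk\frac{|J_1||J_2|}{|J|},
\]
where, by \eqref{TJ},
\[
z_J^2=\frac{k_{J_1}k_{J_2}}{vk_J}
\Bigl(\frac{T_{J_1}}{k_{J_1}}-\frac{T_{J_2}}{k_{J_2}}\Bigr)^2
=\frac{\mu^2}{vk}\Bigl(\frac{D_{J_1}^2}{|J_1|}+\frac{D_{J_2}^2}{|J_2|}
-\frac{D_J^2}{|J|}\Bigr)+o(1).
\]
All error terms are uniform. In particular $z_J=O(1)$, so
$P_J\ge c\epsilon/\sqrt{k_J}\ge n^{-11}$ and the construction never fails.

Both the product of the $V_J$ and the sum of the $z_J^2$ telescope. Since
$D_{\{a\}}=d_a+o(\sqrt k)$, we obtain
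\[
\prod_JP_J=\Bigl(\frac\epsilon{\sqrt{2\pi vk}}\Bigr)^{q-1}
\exp\Bigl(-\frac{\mu^2}{2vk}\sum_ad_a^2+o(q)\Bigr).
\]
The probability of any one assignment of the correctors is at most
$(\prod k_a!/n'!)/\prod_JP_J$. Hence, given an ordered type of weight $w$, each
schedule has mass at most $e^{o(q)}(\sqrt{2\pi vk}/\epsilon)^{q-1}/w$. It occurs
for only one $g$.

If the type is fixed by $B$ permutations of $[q]$, then steps (1) and (2)
produce it with probability $q!\,w/(B\cW)$. A partition determines its ordered
type and has $B$ labelings of that type. Its mass is thus at most
\[
e^{o(q)}\frac{q!}{\cW}\Bigl(\frac{M\sqrt{2\pi vk}}\gamma\Bigr)^{q-1}.
\]
Lemma~\ref{lem:types} now gives (a).

For (b), let $\cS$ be the set of given processors, and mark the prescribed
correctors. The event says that, at every node meeting $\cS$, the marked
correctors go to the right children. For the uniform assignment the conditional
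probability of this at $J$ does not depend on the earlier splits. We compare it
with ours.

Suppose that $|J\cap\cS|\le c_1|J|$, with $c_1$ a small constant. The unmarked
correctors in $J$ then form a $\zeta_0$-regular set. After the marked ones have
been placed, a uniform split has the required sum with probability at most
$C\epsilon/\sqrt{k_J}\le C'P_J$. So the ratio of the two conditional
probabilities is at most $C'$. There are at most $s\lceil\log_2q\rceil$ such
nodes.

At the other nodes the ratio is at most $1/P_J\le n^{11}$. A level of the tree
whose intervals have length at least $m$ contains at most $s/(c_1m)$ of these
nodes, so there are $O(s)$ of them in all. This proves (b).
\end{proof}

Define
\[
Z=\nu\{\sigma:\ \sigma\text{ is a solution}\}.
\]
We will show that
\begin{equation}\label{goal}
\EX Z=(1+o(1))\Lambda,\qquad \EX Z^2\le(1+o(1))\Lambda^2 .
\end{equation}
Then w.h.p.\ $Z\ge\Lambda/2$, and Lemma~\ref{lem:measure}(a) gives
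Theorem~\ref{thm:main}(ii).

\subsection{Summation over the Grid}

The \emph{overlap graph} of $\sigma$ and $\sigma'$ is the bipartite multigraph
on two copies of $[q]$ which has an edge $(\sigma(i),\sigma'(i))$ for each job
$i$. Let $\kappa$ be its number of components. Let $\kappa_0\ge\kappa$ be the
number of components when only the probes are used as edges. Note that
$\kappa_0$ depends only on the two plans.

We use the following elementary fact. Suppose that a connected bipartite graph
has integer demands at its vertices, each at most $D$ in absolute value and with
sum zero on each side. Then there are integers on the edges whose sums at the
vertices equal the demands. Solving from the leaves of a spanning tree, we can
take them to be at most $D$ times the number of vertices in absolute value.
Their total is zero. We call them a \emph{tree correction}.

\begin{lemma}\label{lem:grid}
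\begin{enumerate}
\item[(a)] $\EX Z=(1+o(1))\Lambda$.
\item[(b)] Pairs of plans with $\kappa_0=1$ contribute at most
$(1+o(1))\Lambda^2$ to $\EX Z^2$.
\item[(c)] For each pair of plans with $\kappa_0\ge2$ there are numbers
$\lambda(g,g')\ge0$, with sum at most one, such that for all $\sigma$ and
$\sigma'$ in the supports of $P_{\omega,g}$ and $P_{\omega',g'}$,
\[
\PR(\sigma,\sigma'\text{ are solutions})
\le\Lambda^2\,n^{10(\kappa_0-1)}M^{\kappa-1}\lambda(g,g').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the plan and the hidden digits of the correctors. Those of the probes
are uniform on the set $\Omega$ of integer points of $[0,h)^N$ whose sum lies in
a given class modulo $q$. Let $\Omega^\pm$ be the corresponding sets for the
cubes obtained by moving every face outward or inward by $8qn\gamma$. Then
$|\Omega^\pm|=(1+o(1))|\Omega|$.

Let $N_\Omega(t)$ count the points of $\Omega$ whose centered load vector, for
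the given placement of the probes, equals $t$. These vectors lie in one coset of
the lattice $\{u\in\Z^q:\sum u_a=0\}$. For $g\in\cG$, let the \emph{cell}
$\mathcal C_g$ consist of the points $t$ of this coset with
$0\le t_a+g^\circ_a<\gamma$ for all $a<q$. The cells are disjoint, have
$\gamma^{q-1}$ points each, and cover all the vectors arising from $\Omega^+$.

Let $\sigma$ be in the support of $P_{\omega,g}$, and let $z\in\cK$. The
schedule $\sigma$ is a solution with the vector $z$ exactly when the centered
hidden load of the probes takes one particular value $t$ in the coset. The
hidden digits of the correctors add up to at most $n\gamma$, so $t$ is within
$4n\gamma$ of every $\tilde t\in\mathcal C_g$ in the maximum norm. Translating
by $\tilde t-t$, using one probe on each processor, gives
$N_{\Omega^-}(\tilde t)\le N_\Omega(t)\le N_{\Omega^+}(\tilde t)$. Hence
\[
\frac{\Lambda}{|\Omega|}\sum_{\tilde t\in\mathcal C_g}N_{\Omega^-}(\tilde t)
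\le\PR(\sigma\text{ is a solution})
\le\frac{\Lambda}{|\Omega|}\sum_{\tilde t\in\mathcal C_g}N_{\Omega^+}(\tilde t).
\]
These bounds depend on $\sigma$ only through $\omega$ and $g$. Summing over $g$
proves (a).

(b) Now two centered load vectors $t,t'$ are prescribed. Since $\kappa_0=1$, a
tree correction on the probes, of size at most $8qn\gamma$, moves $(t,t')$ to
any point of $\mathcal C_g\times\mathcal C_{g'}$. Averaging over these points and
summing over $g$ and $g'$ gives the bound $\Lambda^2|\Omega^+|/|\Omega|$.

(c) We drop the conditioning on $S\equiv r$, at the cost of a factor $q$. Make
the graph of probes connected by adding $\kappa_0-\kappa$ correctors and
$\kappa-1$ fictitious jobs of length zero, and fix the hidden digits of all
other correctors. For given $z,z'\in\cK$, the probability in question is
$h^{-N}\gamma^{-(\kappa_0-\kappa)}$ times a number of lattice points. This
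number can only increase if we let all the added edges range over $[0,h)$.

The argument for (b) applies to this enlarged system. It bounds the probability by
\[
2q\,\Lambda^2\,h^{\kappa_0-1}\gamma^{-(\kappa_0-\kappa)}\,\tilde\lambda(g,g'),
\]
where $\tilde\lambda(g,g')$ is the fraction of the points of the enlarged cube
whose two centered load vectors satisfy the inequalities defining
$\mathcal C_g$ and $\mathcal C_{g'}$. The numbers $\tilde\lambda$ have sum at
most one, and depend only on the plans and the endpoints of the added edges.
There are at most $q^{2(\kappa_0-1)}$ choices for these endpoints. Let $\lambda$
be the average of $\tilde\lambda$ over the choices, and use $h/\gamma\le n^6$
and $h\le M$.
\end{proof}

\begin{lemma}\label{lem:conn}
For two independent plans, $\EX[n^{11(\kappa_0-1)};\ \kappa_0\ge2]\to0$.
\end{lemma}

\begin{proof}
Fix the first plan and the type of the second. Consider a division of the $2q$
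vertices into classes which are to contain $t_1\ge t_2\ge\cdots$ probes. The
probability that every probe has both endpoints in one class is at most
\[
2\,\frac{\prod_it_i!}{N!}\le2\prod_{i\ge2}n\,(t_i/N)^{t_i},
\]
by Stirling's formula and $N!/t_1!\ge(N/e)^{N-t_1}$.

A class other than the first, with $u$ vertices and $t$ probes, has
$t\ge\ell u/4$ and $t/N\le1/m_u$, where $m_u=\max\{2,q/(2u)\}$. There are
$\binom{2q}u\le m_u^{5u}$ ways to choose it. The expectation is therefore at
most $2(e^\Sigma-1)$, where
\[
\Sigma=\sum_{u=1}^{2q}n^{12}m_u^{-(\ell/4-5)u}.
\]
For large $q$ we have $m_u^u\ge q^{1/4}$. So $\Sigma\to0$ by \eqref{ell}.
\end{proof}

\subsection{Second Moment}

If $\sigma$ and $\sigma'$ are both solutions, all their loads are within $n^4+1$
of $S/q$. Each component of the overlap graph then has equally many vertices on
both sides. We denote these numbers by $s_1\ge\dots\ge s_\kappa$. A component
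with $s_i=1$ is a part common to the two schedules. We call the pair \emph{far}
if there are at most $(1-\delta_1)q$ common parts, and \emph{near} otherwise.

\begin{lemma}\label{lem:far}
Far pairs with $\kappa_0\ge2$ contribute $o(\Lambda^2)$ to $\EX Z^2$.
\end{lemma}

\begin{proof}
Fix the two plans, $g$, $g'$ and $\sigma$. The components of the overlap graph
are unions of components of the graph of probes. So there are at most
$n^{\kappa_0-1}$ possibilities for their vertex sets. We claim that, for each
possibility belonging to a far pair,
\begin{equation}\label{claim}
M^{\kappa-1}P_{\omega',g'}(\sigma'\text{ produces these components})\le1 .
\end{equation}
Together with Lemmas~\ref{lem:grid}(c) and \ref{lem:conn}, this proves the lemma.

The claim is trivial for $\kappa=1$. For $\kappa\ge2$, let $t_i$ be the number
of correctors which $\sigma$ places in the $i$th component. By
Lemma~\ref{lem:measure}(b), applied to the $q-s_1$ processors outside the first
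component, the probability in \eqref{claim} is at most
$n^{C(q-s_1)}\prod_it_i!/n'!$.

We have $|t_i-s_ik'|\le Kb\min(s_i,q-s_i)$, where $b=o(k)$. Moreover
$\kappa-1\le q-s_1$, and $\log M\le k'\log q+o(k)$ by \eqref{Mc} and
\eqref{ell}. By Stirling's formula, the logarithm of the left side of
\eqref{claim} is therefore at most
\begin{equation}\label{expo}
(\kappa-1)k'\log q-\sum_it_i\log\frac q{s_i}+o\bigl(k(q-s_1)\bigr).
\end{equation}

Let $s$ be the number of common parts, and let $m=q-s\ge\delta_1q$. In
particular $s_1\ge2$. We charge one term $k'\log q$ to each component except the
first. By \eqref{lorenz}, the common parts contribute at most
$(1-\delta)km\log(q/m)$ to \eqref{expo}. For the other components,
\[
\sum_{i:\,s_i\ge2}t_i\log\frac q{s_i}
=(1+o(1))\,k\Bigl(m\log\frac qm+\sum_{i:\,s_i\ge2}s_i\log\frac m{s_i}\Bigr).
\]
If $i\ge2$ and $s_i\ge2$, then $s_i\le m/2$. By concavity,
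$s_i\log(m/s_i)\ge\frac32\log q$ for large $q$, and also
$s_i\log(m/s_i)\ge s_i\log2$. Thus \eqref{expo} is at most
\[
-\frac\delta2\,km\log\frac qm-\frac k6(m-s_1)+o\bigl(k(q-s_1)\bigr).
\]
Since $m\log(q/m)\ge\delta_1s$ and $s+(m-s_1)=q-s_1$, this is negative for
large $n$.
\end{proof}

\begin{lemma}\label{lem:near}
Near pairs contribute $o(\Lambda^2)$ to $\EX Z^2$.
\end{lemma}

\begin{proof}
Let $\gamma'=\lfloor\gamma n^{-3}\rfloor$, and enlarge the range of every
$\xi_i$ by $2q\gamma'$ at both ends. This changes the number of points by a
factor $1+o(1)$. Let $\PR^+$ be the uniform law on the enlarged box, conditioned
on $S\equiv r$. The proof of Lemma~\ref{lem:grid}(a) applies to $\PR^+$ as well.

Given the loads of $\sigma$, those of $\sigma'$ are determined by $q-\kappa$ of
them, namely all but one in each component. If $\sigma'$ is a solution, these
have at most $(2n^4+1)^{q-\kappa}$ possible values. We can increase them by
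arbitrary integers in $[0,\gamma')$ while keeping the loads of $\sigma$ fixed.
Indeed, the demands then have total absolute value at most $2q\gamma'$, so tree
corrections in the components stay within the enlarged box.

Fix the two vectors in $\cK$. These corrections give $(\gamma')^{q-\kappa}$
disjoint translates of the set on which both schedules are solutions with these
vectors, and $\sigma$ remains a solution on each translate. It follows that
\[
\PR(\sigma,\sigma'\text{ are solutions})
\le2\,(n^{18}/M)^{q-\kappa}\,\PR^+(\sigma\text{ is a solution}).
\]
We sum over $\sigma'$ using Lemma~\ref{lem:measure}(a), and then over $\sigma$.
Since near pairs have $\kappa-1\ge q/2$, their contribution is at most
\begin{equation}\label{nearbd}
3\Lambda^2e^{\eta q/4}\Bigl(\frac M{M_c}\Bigr)^{q/2}
\max_\sigma\sum_{\sigma'}\Bigl(\frac{n^{18}}{M_c}\Bigr)^{q-\kappa},
\end{equation}
where the sum runs over the partitions near $\sigma$.

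Such a partition is obtained by choosing disjoint groups of parts of $\sigma$,
each of some size $2\le s\le\delta_1q$, and redistributing the jobs within each
group. A part of $\sigma$ has at most $k+2Kb$ jobs, and $b\log s\le k$. By
\eqref{Mc}, the total weight of the choices for one group of size $s$ is at most
\[
q^ss^{s(k+2Kb)}\Bigl(\frac{n^{18}}{M_c}\Bigr)^{s-1}
\le\exp\Bigl(k\Bigl[\log q-s\log\frac qs+(2K+1)s\Bigr]\Bigr)\le e^{-ks}.
\]
In the last step we used $\log q\le\frac34s\log(q/s)$, which holds in this range
for $q\ge8$, and $\log(q/s)\ge8K+8$. So the sum in \eqref{nearbd} is at most
$\exp(\sum_{s\ge2}e^{-ks})=1+o(1)$. As $M\le(1-\eta)M_c$, the bound
\eqref{nearbd} is $O(\Lambda^2e^{-\eta q/4})$.
\end{proof}

Lemmas~\ref{lem:grid}, \ref{lem:far} and \ref{lem:near} give \eqref{goal}. This
completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorems~\ref{thm:int}(b) and \ref{thm:rem}}

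\subsection{Higher Moments}

Now $q$ is fixed. As in \cite{BCP,BCMN1,BK}, we use factorial moments and
separate typical tuples of schedules from the others. In the integer model we
divide all lengths by $M$. We condition on $|S-n\mu|\le K\sqrt n$, and let
$K\to\infty$ at the end.

A \emph{window} is a set of centered load vectors of one of the following kinds.
Here $B\subset[0,\infty)$ is a finite union of bounded intervals.
\begin{enumerate}
\item[(W1)] In the real model, the set on which $(q^n/q!)H(E)\in B$, or the set
on which $(M_0\cdot\text{spread})^{q-1}\in B$. It lies within $O(1/M_0)$ of the
origin. In this case we write $M=M_0$.
\item[(W2)] In the integer model, the $\binom qr$ centered load vectors of
perfect schedules.
\item[(W3)] In the real model with $\alpha>0$, the set on which
$(q^n/q!)(H(E)-H(\alpha))\in B$.
\end{enumerate}
The \emph{intensity} $\lambda$ of a window is $|B|$ in cases (W1) and (W3), and
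$(M_c/M)^{q-1}$ in case (W2). A schedule lying in a window has no empty part.

A $p$-tuple of schedules divides the jobs into $q^p$ classes. We call it
\emph{typical} if every class has between $q^{-p}(n-n^{2/3})$ and
$q^{-p}(n+n^{2/3})$ jobs. Subtuples of typical tuples are typical. The atypical
$p$-tuples form a fraction at most $e^{-cn^{1/3}}$ of all $p$-tuples.

\begin{lemma}\label{lem:typ}
Take $p$ windows, with intensities $\lambda_1,\dots,\lambda_p$, and a bounded
continuous function $\psi$ of the $\binom p2$ rescaled overlaps. Then
\[
\frac1{(q!)^p}\sum_{\text{\rm typical}}\psi\cdot
\PR(\sigma^j\text{ lies in window }j\text{ for all }j)
=\bigl(\EX\psi(G)+o(1)\bigr)\prod_j\lambda_j ,
\]
where $G$ has independent standard normal coordinates.
\end{lemma}

\begin{proof}
Choose the schedules independently and uniformly. By the central limit theorem,
the $p$ centered load vectors, the sum $S$ and the overlaps are asymptotically
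jointly Gaussian. They are uncorrelated. Each centered load vector has
covariance $\tau^2k(\delta_{aa'}-1/q)$, so its Gaussian density at zero, in the
first $q-1$ coordinates, is $\sqrt q\,(2\pi\tau^2k)^{-(q-1)/2}=q!\,q^{-n}M_0^{q-1}$.

Given a typical tuple, consider the vector consisting of $S$ and the loads
$L_a(\sigma^j)$ with $a<q$. We use the class $(q,\dots,q)$ and the classes with
just one entry different from $q$. They show that the characteristic function of
this vector is bounded by
\[
\Bigl(|\phi(t_0)|\prod_{j\le p,\ a<q}|\phi(t_0+t_{ja})|\Bigr)^{n/(2q^p)},
\]
where $\phi$ is the characteristic function of one length. By \eqref{cf}, which
also holds for $\epsilon=0$, this has an integrable bound after rescaling by
$\sqrt n$. Fourier inversion therefore turns the central limit theorem, weighted
by $\psi$ and restricted to typical tuples, into a uniform local limit theorem.
Integrating or summing it over the windows and over $S$ gives the lemma.
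\end{proof}

A single schedule without empty parts has a load vector with bounded density, or
with point masses $O(M^{-q})$. Hence atypical schedules contribute $o(\lambda)$
to the first moment, and we discard them.

In case (W3) we also discard those schedules for which
$|\sum_au_aL_a|<1$ for some nonzero $u\in\Z^q$ with sum zero and
$\|u\|_\infty\le U$. Here $U$ is a constant, as large as needed for the moments
under consideration. This removes a fraction $o(1)$ of the window, so
Lemma~\ref{lem:typ} is unaffected.

\begin{lemma}\label{lem:ext}
Fix $p\ge1$ and a window with intensity $\lambda\ge c$. Consider the
$(p+1)$-tuples of distinct partitions in the window which are atypical although
their first $p$ entries form a typical tuple. Their expected number is
$o(\lambda^{p+1})$.
\end{lemma}

\begin{proof}
Call the tuple $\sigma^1,\dots,\sigma^p,\sigma'$. Let $V\subset\mathbb R^n$ be
spanned by the indicators of the parts of $\sigma^1,\dots,\sigma^p$, and $V'$ by
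those of $\sigma'$. Write $\dim(V\cap V')=d+1$.

We first show that $d\le q-2$. Otherwise the indicator of each part of $\sigma'$
has the form $\sum_jf_j(\sigma^j(i))$. All $q^p$ classes are nonempty, so two
nonconstant functions $f_j$ would produce at least three values. Each part of
$\sigma'$ is thus a union of parts of a single $\sigma^j$. Since the parts are
disjoint, $j$ is the same for all of them. So $\sigma'$ and $\sigma^j$ are the
same partition, a contradiction.

In cases (W1) and (W2), the loads span a space of dimension $(p+1)(q-1)+1-d$.
Choosing a nonsingular minor of this size, we see that the tuple lies in the
window with probability at most
\begin{equation}\label{rank}
n^CM^d(\lambda q^{-n})^{p+1}.
\end{equation}
For $d=0$ this suffices, because atypical tuples are rare.

Let $d\ge1$. The common level sets of the vectors in $V\cap V'$ divide the jobs
into $\kappa\ge d+1$ blocks. Each block is a union of classes of
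$(\sigma^1,\dots,\sigma^p)$, so there are only boundedly many possibilities for
the blocks. The $i$th block is also a union of some number $s_i$ of parts of
$\sigma'$, and so has $s_ik+o(n)$ jobs. The fraction of all schedules $\sigma'$
which are compatible with the blocks is therefore at most
\[
\exp\Bigl(-k\sum_is_i\log\frac q{s_i}+o(n)\Bigr).
\]
Put $m=q-\kappa+1$. Two applications of concavity give
\[
\sum_is_i\log\frac q{s_i}\ge(\kappa-1)\log q+m\log\frac qm
\ge(\kappa-1)\frac{q\log q}{q-1},
\]
and the second inequality is strict for $1<\kappa<q$. If $\kappa=q$, then
$\kappa-1>d$. Since $M\le Cq^{n/(q-1)}$, in both cases the fraction is
exponentially smaller than $M^{-d}$. With \eqref{rank}, this proves the lemma
for (W1) and (W2).

In case (W3), it is enough to prove \eqref{rank} without the factor $M^d$. Since
$V'\not\subset V$, Cramer's rule gives an integer vector $w$, with bounded
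support and bounded entries, which is orthogonal to $V$ but not to $V'$. Along
the line $X+tw$, the loads of $\sigma^1,\dots,\sigma^p$ are constant. Those of
$\sigma'$ change by $tu$, for a bounded nonzero integer vector $u$ with sum zero.

On this line $E(\sigma')^2$ is a quadratic polynomial in $t$. Its derivative is
at least $c/n$ in absolute value wherever $\sigma'$ has not been discarded. So
$\sigma'$ is retained and lies in the window for a set of $t$ of measure
$O(nq^{-n})$. We bound the density by a constant on the coordinates in the
support of $w$, and integrate first along $w$. In the jobs outside this support,
the load vectors of $\sigma^1,\dots,\sigma^p$ still have a bounded joint density,
which gives a factor $n^Cq^{-np}$. This completes the proof.
\end{proof}

\subsection{Poisson Convergence and Overlap Estimates}

Suppose that $\lambda$ has a positive finite limit, and fix $P$. Let $\mathcal B$
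be the event that the window contains an atypical tuple of at most $P$ distinct
retained partitions. By Lemma~\ref{lem:ext}, $\PR(\mathcal B)\to0$.

On $\mathcal B$, every typical $p$-tuple in the window becomes atypical after
adding at most $P$ further partitions from the window, one at a time. Applying
Lemma~\ref{lem:ext} at the first step at which this happens, we see that
$\mathcal B$ contributes $o(1)$ to the sums in Lemma~\ref{lem:typ}. Off
$\mathcal B$, these sums are the factorial moments of order $p\le P$, weighted
by functions of the overlaps.

Thus, off $\mathcal B$, these moments converge to those of a Poisson process
whose pairs of points carry independent standard normal marks. The probability
that the window contains exactly $p$ partitions, with positions and overlaps in
given intervals, is bounded on both sides by alternating sums of such moments.
Letting first $n$ and then $P$ tend to infinity, we obtain convergence of the
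whole configuration in the window. Taking $B$ to be a long interval proves
Theorem~\ref{thm:rem}.

The same argument proves Theorem~\ref{thm:int}(b) along every subsequence on
which $\lambda$ has a positive finite limit. If $\lambda\to0$, the first moment
suffices. If $\lambda\to\infty$, Lemmas~\ref{lem:typ} and \ref{lem:ext} show
that the number of typical perfect partitions has mean $(1+o(1))\lambda$ and
second moment $(1+o(1))\lambda^2$. It is therefore positive w.h.p. \qed

\section{Generalizations and open problems}

\subsection{Level Statistics for Many Processors}

For growing $q$ we have determined the ground state and the exponential growth
rate of the number of low levels, but not their spacings. We expect the numbers
$q\log(\Delta_i/\Delta_1)$ to have the same limit as in the REM until $q$ is
within a polylogarithmic factor of $n$. A proof along our lines would require
Lemma~\ref{lem:measure} for the uniform measure on schedules with given revealed
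loads, in place of the measure obtained by bisection.

\subsection{Logarithmically Many Jobs per Processor}

Our proof does not apply when $k=O(\log n)$. The scale $b$ is then bounded, so
the integrality of the part sizes matters. Condition \eqref{lorenz} suggests
that the answer depends on the fractional part of $n/q$, and is governed by the
first moments of the families of the $s$ smallest parts, for all $s$ at once.

\subsection{Other Distributions}

For $q=2$, the results of \cite{BCMN1} need only a finite second moment and a
density in $L^{1+\epsilon}$. For growing $q$ some stronger tail condition is
necessary, since a single job longer than $S/q$ prevents the loads from being
balanced. It would be interesting to find the weakest condition under which
Theorem~\ref{thm:real} holds.

\end{document}
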